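# Runaway Normalization: The Clipped BNPO Flow Fails from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Beta Normalization Policy Optimization (BNPO) divides each advantage by a Beta density that is refitted to the current pass rates at every step. Its variance guarantee takes these pass rates as given, although they are produced by the updates that the fit controls. We ask where this feedback leads. We answer the question for tabular softmax policies with exact gradients, where REINFORCE and GRPO solve every question from every initialization. Suppose there are $n\ge6$ questions, and their numbers of wrong outputs are equal or all large. Then, from almost every initialization, the BNPO flow with gradient clipping leaves more than three quarters of the questions unsolved forever. The number six is sharp. On symmetric multiple-choice problems the flow solves exactly one question, and without clipping its gradient variance becomes unbounded in finite time. If the initial pass rates are drawn from $\mathrm{Beta}(a,b)$ with $b>3$, no schedule of bounded updates gains more than $n^{-(b-3)/(3b)+o(1)}$ in accuracy. Replacing BNPO's moment fit by a regularized likelihood fit restores global convergence.

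## 1 Introduction

Language models are commonly trained to reason with binary rewards and critic-free policy gradients. The standard methods are REINFORCE with a baseline (Williams, 1992) and GRPO (Shao et al., 2024). In expectation, both multiply the gradient of a question's pass rate by a fixed function of that pass rate (Davis and Recht, 2025).

BNPO (Xiao et al., 2025) lets this function adapt. It fits a $\mathrm{Beta}(a,b)$ distribution to the pass rates by the method of moments, and it divides advantages by the $\mathrm{Beta}(1+a/3,1+b/3)$ density. Under a decorrelation approximation, this choice minimizes gradient variance among Beta normalizers when the pass rates really are Beta distributed.

That guarantee concerns a single step. Over many steps, the normalizer decides which questions improve, and those questions determine the next normalizer. It is therefore natural to ask: *what does BNPO do to the distribution that it fits?*

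We show that it drives the distribution into a configuration on which the fit breaks down. Training first draws the pass rates together, which narrows the fitted density. A narrow density gives a large weight to a question that is slightly ahead, and this question then pulls away. The mean and variance barely react to its further progress, so its weight diverges. Under gradient clipping it takes the whole update, and the other questions stop learning.

We make the following contributions.

- We prove that the clipped BNPO flow fails from almost every initialization with six or more questions, even though the questions share no parameters. We show that six is sharp.
- For Beta-distributed initial pass rates with $b>3$, we bound the total gain in accuracy under every schedule of bounded discrete updates.
- We prove that the same normalization rule converges globally when $(a,b)$ is fitted by regularized maximum likelihood.

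## 2 Background

### 2.1 Beta Normalization

There are $n$ questions. Question $i$ has pass rate $p_i$ and failure rate $q_i=1-p_i$. Write
$$\mu=\frac1n\sum_ip_i,\qquad \bar q=1-\mu,\qquad v=\frac1n\sum_i(p_i-\mu)^2 .$$
When $v>0$, the moment fit is
$$s=\frac{\mu\bar q}{v}-1=\frac1{nv}\sum_ip_iq_i,\qquad a=s\mu,\qquad b=s\bar q. \tag{1}$$
BNPO sets $\alpha=1+a/3$ and $\beta=1+b/3$. An output with reward $R\in\{0,1\}$ receives the advantage
$$A=\frac{R-p_i}{f_N(p_i)},\qquad f_N(p)=\frac{p^{\alpha-1}(1-p)^{\beta-1}}{\mathrm B(\alpha,\beta)} .$$
Up to scale, REINFORCE is the fixed choice $\alpha=\beta=1$, and GRPO is $\alpha=\beta=3/2$. Like the variance analysis of Xiao et al., we use exact pass rates.

### 2.2 Tabular Softmax Policies

Question $i$ has $K_i\ge1$ correct outputs, $w_i\ge1$ wrong outputs and its own logit vector $\theta_i$. Its policy is $\pi_i=\mathrm{softmax}(\theta_i)$. Let $\pi_i^+$ and $\pi_i^-$ be this policy conditioned on a correct and on a wrong output. The log-odds $x_i=\log(p_i/q_i)$ satisfy
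$$\nabla x_i=\pi_i^+-\pi_i^-,\qquad \gamma_i:=\|\nabla x_i\|^2=\|\pi_i^+\|^2+\|\pi_i^-\|^2\in[1/K_i,\,2].$$

The gradient estimator is $g=A\nabla\log\pi_i(o)$, where $i$ is uniform and $o\sim\pi_i$. Its mean is $G/n$, where $G$ has blocks $G_i=\nabla p_i/f_N(p_i)$. The *BNPO flow* is $\dot\theta=G(\theta)$ on the set $\{v>0\}$. Writing $p(x)=1/(1+e^{-x})$ and $q(x)=1-p(x)$, it reads
$$\dot\theta_i=h(x_i)\nabla x_i,\qquad \dot x_i=\gamma_i\,h(x_i),\qquad h(x)=\mathrm B(\alpha,\beta)\,p(x)^{1-a/3}q(x)^{1-b/3}. \tag{2}$$

The *clipped flow* is $\dot\theta=G/\max(1,\|G\|/\Gamma)$ for a threshold $\Gamma>0$. It follows the same path at a different speed. We call question $i$ *solved* if $p_i\to1$ along this path.

For REINFORCE and GRPO, $h$ is a fixed multiple of $pq$ or $\sqrt{pq}$. Hence both solve every question, at rates $q_i=\Theta(t^{-1})$ and $q_i=\Theta(t^{-2})$ respectively. Their gradient variance never exceeds $2$, because $\mathbb E A^2\le1$ and $\|\nabla\log\pi_i\|^2\le2$.

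## 3 Runaway Normalization

In this section we first list the possible endings of training and show that success is exceptional. We then treat symmetric problems, Beta-distributed pass rates and training beyond a singularity. Finally, we repair the method.

**Three endings.** Let $[0,T)$ be the maximal interval of existence of (2). Each pass rate increases to a limit $p_i^*$.

**Proposition 1.** *Every trajectory has exactly one of the following endings.*

1. ***Success:*** *all $p_i^*$ equal $1$.*
2. ***Merger:*** *all $p_i^*$ equal a common value below $1$.*
3. ***Runaway:*** *$T<\infty$, $\lim b\ge3$, and the number of solved questions is at least $1$ and less than $n/4$. Both $\|G\|$ and $\mathrm{Var}(g)$ are unbounded on $[0,T)$.*

The proof is in Appendix A.2. A runaway path has infinite length, so the clipped flow spends all of its time on it.

**Failure from almost every initialization.** Our main result excludes success.

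**Theorem 1.** *For every $n\ge6$ there is an $\epsilon_n>0$ with the following property. Suppose that $|1/w_i-1/w_j|\le\epsilon_n$ for all $i,j$. Then the initializations that end in success have Lebesgue measure zero. In particular, from almost every initialization the clipped flow leaves more than $3n/4$ questions unsolved.*

The proof is in Appendix A.3. The hypothesis holds if all questions have the same number of wrong outputs. It also holds if every question has at least $1/\epsilon_n$ wrong outputs. The numbers of correct outputs are arbitrary.

**The mechanism.** Equation (2) shows that a *fixed* normalizer with $b>3$ would produce a singularity. The content of Theorem 1 is that BNPO cannot avoid trouble by starting elsewhere. The theorem covers, for example, U-shaped pass rates with $b$ close to zero.

The key identity is
$$(\log h)_{xx}=(s/3-2)\,pq .$$
On a successful trajectory $s\to\infty$, so the speed becomes a convex function of the log-odds. Convexity sorts the questions into a group of leaders and a tight pack. A shared lead is unstable, and a single leader outruns the pack at every distance when $n\ge6$.

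This does not contradict the variance theorem of Xiao et al. It shows that training moves the pass rates away from that theorem's Beta hypothesis.

**Exactly one question.** Call a problem *symmetric* if every question has one correct output and the same number $w$ of wrong outputs, and the wrong outputs of each question start with equal logits. The initial pass rates are arbitrary.

**Theorem 2.** *Consider a symmetric problem.*

1. *Suppose that $n\ge6$ and that one question has a strictly larger initial pass rate than all the others. Then the flow ends in runaway. It solves that question and no other.*
2. *If $n=5$, a nonempty open set of initial pass rates ends in success.*

The proof is in Appendix A.4. With two outputs per question, every initialization is symmetric. Hence Theorem 1 is false for $n=5$.

**Beta-distributed pass rates.** The preceding theorems do not say how much is learned before the failure. The next theorem does so under the distributional model that motivates BNPO. It holds in discrete time and needs no condition on the $w_i$.

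**Theorem 3.** *Fix $a_0>0$, $b_0>3$, $K$, $\Gamma$ and $\delta_0>0$. Suppose that every $K_i\le K$ and that the initial pass rates are independent $\mathrm{Beta}(a_0,b_0)$ variables. With probability tending to one as $n\to\infty$, every sequence*
$$\theta^{t+1}=\theta^t+\eta_tG(\theta^t),\qquad \eta_t\ge0,\qquad \|\theta^{t+1}-\theta^t\|\le\Gamma,$$
*satisfies*
$$\sup_t\,(\mu^t-\mu^0)\le n^{-\frac{b_0-3}{3b_0}+\delta_0}.$$

The proof is in Appendix A.5. The bound shrinks as the training set grows, because a larger set contains an easier easiest question.

Theorem 3 also has a consequence for sampled training. Fix an initialization for which its conclusion holds, and run full-batch clipped BNPO with $m$ rollouts per question. Over any fixed number of steps, the iterates converge in probability to the exact ones as $m\to\infty$, by the law of large numbers and continuity. The number of steps needed to gain twice the stated bound therefore tends to infinity in probability with $m$.

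**Training beyond the singularity.** Without clipping, one could restart the flow at time $T$. The optimum is then approached, but at a slower rate than under REINFORCE or GRPO.

**Proposition 2.** *Suppose that the flow ends in runaway. Restart it after each singularity with the solved questions held at $p_i=1$, so that they enter (1) but receive no gradient. Then there are fewer than $n/4$ singularities, and $1-\mu=\Theta(t^{-1/2})$.*

The proof is in Appendix A.2.

**Likelihood normalization.** A runaway question has $\log q_i\to-\infty$, which the first two moments cannot detect. The Beta likelihood does detect it. We therefore choose $(a,b)$ to maximize
$$\sum_{i=1}^n\log f(p_i;a,b)+\int_0^1\log f(p;a,b)\,dp, \tag{3}$$
where $f$ is the Beta density. The integral acts as one extra question with a uniformly distributed pass rate. We keep the rule $\alpha=1+a/3$, $\beta=1+b/3$.

**Theorem 4.** *The maximizer of (3) exists, is unique and depends smoothly on the pass rates. There is a constant $C_n$ such that $1/C_n\le f_N(p_i)\le C_n$ for all pass rates in $(0,1)^n$ and all $i$. Consequently, on every tabular problem and from every initialization, $\mathrm{Var}(g)$ stays bounded and every $q_i$ is $\Theta(1/t)$, with or without clipping. For independent $\mathrm{Beta}(a_0,b_0)$ pass rates, $(a,b)\to(a_0,b_0)$ almost surely as $n\to\infty$.*

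The proof is in Appendix A.6. On large Beta samples, the repaired method thus selects the same normalizer as BNPO in the limit.

## 4 Related Work

Softmax policy gradient converges globally for tabular policies (Agarwal et al., 2021; Mei et al., 2020). For binary rewards, Davis and Recht (2025) and Thrampoulidis et al. (2025) identify the objectives behind fixed advantage rules. Davis and Recht mention Beta normalizers, but their argument treats the weight as a fixed function. Mroueh (2025) and Heckel et al. (2026) study how the success rate evolves under such weights. The closest convergence analysis is that of Ge et al. (2026), who prove rates for REINFORCE and GRPO with exact gradients and orthogonal question features. Tabular policies have such features, and under a fixed weight their questions decouple. Under BNPO the fit couples them.

Sun et al. (2026) view training as a transport of the pass-rate distribution and propose weights that depend on that distribution. On the negative side, Hu et al. (2026) show that variance normalization breaks mirror-learning guarantees. The preprint arXiv:2612.50673 constructs an attracting periodic orbit by tying parameters across questions. To our knowledge, no earlier result shows that a published advantage rule fails from almost every initialization without any parameter sharing.

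Two ideas in our proof are classical. That convex maps increase skewness is the theme of van Zwet (1964). Discarding the stable sets of saddles is a standard dynamical argument, used for gradient descent by Lee et al. (2016).

## 5 Worked Example

We report no experiments. Instead, we evaluate the formula that determines the threshold in Theorems 1 and 2.

Consider a symmetric problem with one leader and $n-1$ identical followers. Let $D$ be their distance in log-odds, and let all pass rates tend to one. The leader's speed divided by the followers' speed tends to $e^{F_{1/n}(D)}$, where $F$ is given in (12).

| $n$ | $F_{1/n}(0)$ | $F_{1/n}(\log6)$ | Limit of $b$ as $D\to\infty$ |
|---|---|---|---|
| 4 | 0.44 | −0.61 | 3 |
| 5 | 0.63 | −0.14 | 4 |
| 6 | 0.80 | 0.32 | 5 |
| 32 | 5.16 | 12.29 | 31 |

*Table 1: Log speed ratio of a leader to its followers.*

For $n=4$ and $n=5$, a small lead stops growing before it reaches $\log6$. From $n=6$ on, it never stops. For $n=32$, a leader whose failure rate is one sixth of the followers' moves about $2\times10^5$ times faster than they do. Under GRPO it would move more slowly than they do, by a factor of $\sqrt6$.

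## 6 Conclusion

We analyzed the feedback between BNPO's normalizer and the pass rates to which it is fitted. For tabular policies with exact gradients, this feedback makes the clipped flow fail from almost every initialization, under the conditions of Theorem 1. The failure comes from the moment fit. With a regularized likelihood fit, the same normalization rule converges from every initialization.

## Limitations

Our theorems use exact pass rates, full batches and Euclidean gradients. They do not cover Adam or shared parameters. With a fixed number of rollouts, the advantages take finitely many values and a literal singularity cannot occur. We therefore make no claim about the experiments of Xiao et al., which use 16 rollouts per question.

The residual errors in Theorems 1 and 2 depend on the initialization and can be small. We do not compute $\epsilon_n$, and we do not optimize $C_n$. The threshold six refers to the variance with divisor $n$.

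## A Appendix

### A.1 Algorithm

One step of likelihood normalization proceeds as follows, where $\psi$ is the digamma function.

1. Compute $L_1=\frac{1-\sum_i\log p_i}{n+1}$ and $L_0=\frac{1-\sum_i\log q_i}{n+1}$.
2. Solve $\psi(a+b)-\psi(a)=L_1$ and $\psi(a+b)-\psi(b)=L_0$. These are the first-order conditions of (3).
3. Take the BNPO step with $\alpha=1+a/3$ and $\beta=1+b/3$.

### A.2 Proofs of Propositions 1 and 2

We use three elementary facts:
$$b=\mu\frac{\bar q^2}{v}-\bar q,\qquad \frac{\bar q^2}{v}\ge\frac1{n-1},\qquad \frac{\bar q^2}{v}\le\frac{n-k}{k}\ \text{ if $k$ of the $q_i$ vanish.} \tag{4}$$
The first follows from (1), and the second from $\sum q_i^2\le(\sum q_i)^2$. The third is the Cauchy–Schwarz inequality $\bar q^2\le(1-k/n)(v+\bar q^2)$.

*Proof of Proposition 1.* Suppose that the $p_i^*$ are not all equal. Then $v$ has a positive limit and some $p_j^*$ lies in $(0,1)$. By (1), $a$ and $b$ have positive finite limits. Hence $\dot x_j$ is bounded away from zero while $x_j$ is bounded, so $T<\infty$.

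We have $\|\dot\theta_i\|=\dot x_i/\sqrt{\gamma_i}$. If every $x_i$ were bounded, $\theta$ would converge to a point with $v>0$, and the solution would extend. So some $x_i$ tends to infinity in finite time. Then $h(x_i)$ is unbounded, which forces $\lim b\ge3$ and makes $\|G\|$ unbounded. The variance is also unbounded, since
$$\mathrm{Var}(g)\ge\mathrm{Var}\big(\mathbb E[g\mid i]\big)=\frac{n-1}{n^2}\|G\|^2 .$$
Finally, if $k$ questions are solved, (4) gives $3\le\lim b<(n-k)/k$. Hence $k<n/4$. ∎

*Proof of Proposition 2.* By the preceding argument, each phase after a restart has one of two outcomes. Either it ends in runaway, with more questions solved but fewer than $n/4$ in total, or all $p_i\to1$. Hence there is a last phase, and it is of the second kind.

In that phase some $q_i$ vanishes. By (4), eventually $b\asymp1$ and $a\asymp1/q_{\max}$. Thus $\mathrm B(\alpha,\beta)\asymp\alpha^{-\beta}\asymp q_{\max}^{1+b/3}$, and a hardest question has $h\asymp q_{\max}^2$. It follows that $-\dot q_{\max}\asymp q_{\max}^3$ almost everywhere. The phase therefore lasts forever, and $\bar q\asymp q_{\max}\asymp t^{-1/2}$. ∎

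### A.3 Proof of Theorem 1

Assume that $|1/w_i-1/w_j|\le\epsilon$ for all $i,j$, where $\epsilon>0$ will be chosen in terms of $n$.

#### 1. Reduction to Log-Odds

By (2), $\theta_i$ stays on one integral curve of $\nabla x_i$. The field $\nabla x_i/\gamma_i$ is smooth and bounded, and it increases $x_i$ at unit speed. Its flow therefore identifies the logit space diffeomorphically with $\{x_i=0\}\times\mathbb R$. The first factor labels the curve, and the second is $x_i$.

By Fubini's theorem, it suffices to show, for almost every choice of curves, that the successful values of $x(0)\in\mathbb R^n$ form a null set. Once the curves are fixed, each $\gamma_i$ is a smooth function of $x_i$.

Follow a curve by $d\theta_i/d\sigma=\pi_i^+-\pi_i^-$. On almost every curve the largest correct logit is unique. Its gap $z$ to any other correct logit grows at rate at least $(1-e^{-z})/K_i$, so $\pi_i^+$ tends to a point mass. The gap $z$ between the largest and smallest wrong logits shrinks at rate at least $(1-e^{-z})/w_i$, so $\pi_i^-$ tends to the uniform distribution. Hence $\gamma_i\to1+1/w_i$, and
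$$\frac{d\gamma_i}{d\sigma}=2\Big(\sum_o\pi_i^+(o)^3-\|\pi_i^+\|^4\Big)-2\Big(\sum_o\pi_i^-(o)^3-\|\pi_i^-\|^4\Big)\to0 .$$
For all large $x$ and $\tilde x$ we therefore have
$$|\gamma_i(x)/\gamma_j(\tilde x)-1|\le2\epsilon,\qquad |d\gamma_i/dx|\le\epsilon. \tag{5}$$

From now on we consider a successful trajectory at late times, so that (5) holds and every $p_i\ge1/2$. The constants $c,C>0$ depend only on $n$. We write $o(1)$ for a quantity whose absolute value has limit superior, along the trajectory, at most a function of $(n,\epsilon)$ that vanishes as $\epsilon\to0$.

#### 2. Curvature

At each time, sort the questions so that $x_1\ge\dots\ge x_n$. Define
$$u=x_n,\quad H_j=x_j-u,\quad D=H_1,\quad r_j=H_j/D,\quad \rho_j=h(x_j)/h(u),\quad d=\min(1,D).$$
The sorted coordinates are locally Lipschitz. Also, $u$ increases to infinity at a rate that is locally bounded below. We use $u$ as time and denote derivatives in $u$ by primes. Almost everywhere,
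$$H_j'=\chi_j\rho_j-1,\qquad|\chi_j-1|\le2\epsilon, \tag{6}$$
where $\chi_j$ is a ratio of two of the $\gamma_i$.

Let $\ell=\log h$, viewed as a function of $x$ with $(a,b)$ frozen. Then
$$\ell_x=\frac s3(\bar q-q)+2q-1=\Big(\frac b3-1\Big)-\Big(\frac s3-2\Big)q,\qquad \ell_{xx}=\Big(\frac s3-2\Big)pq. \tag{7}$$
For $z\ge0$ we have $q(u+z)\ge q_ne^{-z}$. So all pass rates lie within $q_nd$ of one another, and $v\le q_n^2d^2$. By (1), $s\ge1/(2nq_nd^2)$, which tends to infinity. Once $s\ge12$,
$$\ell_{xx}(u+z)\ge\frac{e^{-z}}{24nd^2}\qquad(z\ge0).$$

Define $J_j$ by $\rho_j=e^{-J_j}\rho_1^{r_j}$. This is the error of linear interpolation of $\ell$, so
$$J_j=\int_0^D\min\{(1-r_j)z,\ r_j(D-z)\}\,\ell_{xx}(u+z)\,dz .$$
For $z=\zeta d$ with $\zeta\in[0,1]$, the minimum is at least $(1-r_j)\min(d,H_j)\,\zeta(1-\zeta)$. Integrating over this range gives
$$J_j\ge c(1-r_j)\min(1,H_j/d)\ge c\,r_j(1-r_j). \tag{8}$$

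#### 3. Two Clusters

The AM–GM inequality gives $\rho_1^{r}\le1-r+r\rho_1$. Together with (6), it yields
$$Dr_j'=\chi_j\rho_j-(1-r_j+r_j\chi_1\rho_1)\le\big[(1+2\epsilon)e^{-J_j}-1+2\epsilon\big](1-r_j+r_j\rho_1). \tag{9}$$
Fix $\delta\in(0,1/4)$ and let $\epsilon$ be small in terms of $\delta$ and $n$. By (8) and (9), there is a $c_\delta>0$ such that
$$r_j'\le-c_\delta\,\frac{1+\rho_1}{D}\qquad\text{whenever } r_j\in[\delta,1-\delta].$$

The integral $\int^\infty(1+\rho_1)D^{-1}du$ diverges. Indeed, $|(\log D)'|\le2(1+\rho_1)/D$. If the integral converged, $D$ would be bounded, and then the integral would diverge.

So $r_j$ can neither remain in $[\delta,1-\delta]$ nor move upward inside this interval. Since $r_1=1$ and $r_n=0$, there is a $k\in\{1,\dots,n-1\}$ with
$$r_j=1-o(1)\quad(j\le k),\qquad r_j=o(1)\quad(j>k).$$
We call the first $k$ questions the *leaders* and the others the *pack*.

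Since $D$ might be large, we also need the stronger statement that $H_j=o(1)$ in the pack. Fix $j>k$ and $\tau\in(0,1)$, and drop the index $j$. Eventually $r\le\delta$. The function $V=H/(1-r)$ satisfies $(1-r)^2V'=H'-r^2D'$.

If $V\ge2\tau$, then $H\ge\tau$, and (8) gives $J\ge c\tau$. The AM–GM inequality also gives
$$\rho_1^r=r^{-r}(r\rho_1)^r\le\delta^{-\delta}(1+r^2\rho_1).$$
Hence, whenever $V\ge2\tau$,
$$(1-r)^2V'\le(1+2\epsilon)e^{-c\tau}\delta^{-\delta}(1+r^2\rho_1)-1-(1-2\epsilon)r^2\rho_1+\delta^2 .$$
Choose $\delta$, and then $\epsilon$, so small that
$$(1+2\epsilon)e^{-c\tau}\delta^{-\delta}\le e^{-c\tau/2}\le1-2\epsilon,\qquad 2\delta^2\le1-e^{-c\tau/2}.$$
Then $V'\le-(1-e^{-c\tau/2})/2$ whenever $V\ge2\tau$. Thus eventually $H\le V\le2\tau$, which proves the claim.

#### 4. Bounded Spread

We show that eventually $D\le D_1$, where $D_1$ depends only on $n$. Integrating (7) gives
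$$\log\rho_1=(b/3-1)D-S,\qquad S=(s/3-2)\log(p_1/p_n).$$

Suppose that $D\ge2$. Since $q_j/q_n\le2e^{-H_j}$, we have $q_1\le q_n/2$, and so $v\ge q_n^2/(8n)$. By (4), $1/n\le b\le8n$ at late times. Moreover, $S\asymp s(q_n-q_1)=b(q_n-q_1)/\bar q$. Hence $c\le S\le C$.

The quantity $\bar q^2/v$ is a Lipschitz function of $(q_j/q_n)_j\in[0,1]^n$ on the set where $q_1/q_n\le1/2$. Leaders have $q_j/q_n\le2e^{-D/2}$, and the pack has $q_j/q_n=1-o(1)$. Comparing with the configuration in which the leaders have $q_j=0$, and using (4), we get
$$\frac{n-k}{k}-Ce^{-D/2}-o(1)\ \le\ b\ \le\ \frac{n-k}{k}+Ce^{-D/2}. \tag{10}$$

Choose $D_1$ large and $\epsilon$ small. There are two cases.

- If $k\ge n/4$, then (10) gives $\log\rho_1\le CDe^{-D/2}-c$. So $D'$ is bounded above by a negative constant on $\{D\ge D_1\}$.
- If $k<n/4$, then (10) gives $b\ge3+1/n$ on $\{D\ge D_1\}$, so $D'\ge e^{cD}$ there. If $D$ reached $D_1$ at a late time, it would become infinite at a finite value of $u$. This is impossible on a successful trajectory.

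In both cases, eventually $D\le D_1$.

#### 5. The Two-Cluster Drift

Put $\xi=e^{-u}$ and $y(z)=e^{-z}/(1+\xi e^{-z})$, so that $q(u+z)=\xi y(z)$. Let $\bar y$ be the mean of the numbers $y(Dr_j)$. Let $\tilde v$ be the variance of the numbers $(y(Dr_j)-y(0))/D$. Then $\bar q=\xi\bar y$ and $v=\xi^2D^2\tilde v$.

By (7), the function $\varphi(\zeta)=\ell(u+D\zeta)-\ell(u)$ satisfies $\varphi(0)=0$ and
$$\varphi_\zeta=\frac13\Big(\frac{\mu\bar y}{\tilde v}-\xi D^2\Big)\frac{\bar y-y(D\zeta)}{D}+D\big(2\xi y(D\zeta)-1\big). \tag{11}$$
The difference quotients here extend analytically to $D=0$. Also $\tilde v>0$, including at $D=0$, because $r_1=1$ and $r_n=0$. Hence $\varphi$ is analytic in $(\zeta,\xi,D,r)$ for $\xi\ge0$ and $D\ge0$, including the boundary. We have $\rho_j=e^{\varphi(r_j)}$. At $\xi=0$ we have $\varphi_{\zeta\zeta}=\bar ye^{-D\zeta}/(3\tilde v)>0$.

Let $r^{(k)}$ consist of $k$ ones followed by $n-k$ zeros. Put $\nu=k/n$ and $z=1-e^{-D}$. At $\xi=0$ and $r=r^{(k)}$, we have $\bar y=1-\nu z$ and $D^2\tilde v=\nu(1-\nu)z^2$. The value of $\varphi(1)$ at this point is therefore
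$$F_\nu(D)=\frac{(1-\nu z)\big((1-\nu z)D-z\big)}{3\nu(1-\nu)z^2}-D. \tag{12}$$
Steps 3 and 4 now give
$$D'=e^{F_\nu(D)}-1+o(1). \tag{13}$$

Substituting $D=\sum_{j\ge1}z^j/j$ into (12), we obtain
$$3\nu(1-\nu)F_\nu=\frac12-\nu+\sum_{j\ge3}\Big(\frac1j-\frac{2\nu}{j-1}-\frac{3\nu-4\nu^2}{j-2}\Big)z^{j-2}. \tag{14}$$
Every coefficient decreases in $\nu$ on $[0,1/6]$. At $\nu=1/6$, the first four coefficients multiplied by $36$ are
$$12,\quad-8,\quad-2,\quad-\tfrac7{15}.$$
All later coefficients are positive, since $36-\frac{12j}{j-1}-\frac{14j}{j-2}\ge\frac35$ for $j\ge6$. So for $\nu\le1/6$, the right side of (14) is at least $\frac1{36}\cdot\frac{23}{15}$ for every $D\ge0$.

If $k=1$ and $n\ge6$, then (13) gives $D'\ge c$, which contradicts Step 4. **Hence every successful trajectory has $k\ge2$.**

The first two coefficients in (14) never vanish together. So the set $\mathcal Z$, consisting of $0$ and the zeros of $F_\nu$ in $[0,D_1]$, is finite. Remove a small neighborhood of $\mathcal Z$ from $[0,D_1]$. For small $\epsilon$, (13) shows that on each remaining interval $D$ moves in a fixed direction, at a speed bounded below. So $D$ must leave each such interval, and it can cross each at most once. Therefore $D=D_*+o(1)$ for some $D_*\in\mathcal Z$.

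#### 6. Instability of a Shared Lead

By continuity, the set of leaders is eventually constant. We now stop sorting and give the leaders the fixed labels $1,\dots,k$. Define $u=x_n$, $D=x_1-x_n$ and $r_j=(x_j-x_n)/D$ with these labels. We still have $D=D_*+o(1)$ and $r=r^{(k)}+o(1)$, and (11) still applies. There are finitely many choices of the labeling, $k$ and $D_*$, so it suffices to treat one.

Use the coordinates $(u,D,r_2,\dots,r_{n-1})$ and the time $\sigma=\int du/D$, which tends to infinity. The flow becomes
$$\frac{du}{d\sigma}=D,\qquad\frac{dD}{d\sigma}=D(\chi_1\rho_1-1),\qquad\frac{dr_j}{d\sigma}=\chi_j\rho_j-1-r_j(\chi_1\rho_1-1), \tag{15}$$
where $\chi_j=\gamma_j(u+Dr_j)/\gamma_n(u)$.

Setting $\xi=0$ and $\chi_j=1$ in (15) gives a limiting system. Let $M$ be its Jacobian at $(D_*,r^{(k)})$. This matrix depends only on $n$, $k$ and $D_*$. With $E=e^\varphi$, the limiting system has
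$$\frac{dr_2}{d\sigma}=(r_2-1)\Big[\frac{E(r_2)-E(1)}{r_2-1}-\big(E(1)-E(0)\big)\Big].$$
Since $k\ge2$, we have $r_2^{(k)}=1$. So the row of $M$ that belongs to $r_2$ has only a diagonal entry, namely $\lambda=E_\zeta(1)-E(1)+E(0)$. The function $E$ is strictly convex, so $\lambda$ is a positive eigenvalue of $M$.

Choose $\lambda_0\in(0,\lambda)$ that is not the real part of any eigenvalue. Take a Lyapunov form on the unstable subspace of $M-\lambda_0I$, and subtract one on its stable subspace. After scaling, this gives a quadratic form $Q(Y)=Y^\top PY$ such that $Q(Y_0)>0$ for some $Y_0$, and
$$2Y^\top P(M-\lambda_0I)Y\ge\|Y\|^2\qquad\text{for all }Y.$$

Consider the convex open set
$$U=\{u>u_0,\ D>0,\ |D-D_*|<\tau,\ \|r-r^{(k)}\|<\tau\}.$$
For large $u_0$, (5) and the smoothness of $\varphi$ show that the Jacobian of (15) on $U$ is within $C(\tau+\epsilon+e^{-u_0})$ of $M$. Choose $\tau$ and $\epsilon$ in terms of $n$, and $u_0$ in terms of the curves, so that this distance is at most $1/(2\|P\|)$. Then decrease $\epsilon$ until all earlier requirements hold and the errors $o(1)$ above are smaller than $\tau$. This defines $\epsilon_n$. The trajectory now eventually stays in $U$.

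Let $N$ be the set of points whose solution of (15) stays in $U$ for all $\sigma\ge0$. It is a Borel set. Let $Y$ be the difference of two such solutions. Since $U$ is convex, the mean value formula gives
$$\frac{d}{d\sigma}Q(Y)\ge2\lambda_0Q(Y).$$
If $Q(Y)$ were initially positive, $\|Y\|$ would grow exponentially. But $D$ and $r$ are bounded, and $u$ grows at most linearly in $\sigma$. So every line with direction $Y_0$ meets $N$ at most once, and $N$ is null by Fubini's theorem.

A successful trajectory lies in one of these finitely many sets $N$ at some rational time $t$. The time-$t$ map of the equation for $x$ is a diffeomorphism from its domain onto its image. The successful initial points thus lie in a countable union of null sets. The last claim of the theorem follows from Proposition 1. ∎

### A.4 Proof of Theorem 2

In a symmetric problem the wrong logits of each question stay equal, so $\gamma_i\equiv1+1/w$. All $x_i$ then solve the same scalar time-dependent equation, and their order is preserved. The estimates of Appendix A.3 hold with $\chi_j=1$, and $o(1)$ has its usual meaning. By (7) and (9), each $r_j$ is nonincreasing while $s\ge6$.

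In Steps 1 and 2, assume that $n\ge6$ and $x_1>x_2\ge\dots\ge x_n$.

#### 1. The Ending Is Runaway

On a successful trajectory, $r_2<1$ would eventually be nonincreasing, which gives $k=1$. Step 5 of Appendix A.3 excludes this.

In a merger, $D\to0$ and $s\to\infty$. The bound (8) still holds, with a constant that also depends on the common limit $p^*$. The integral $\int(1+\rho_1)D^{-1}du$ still diverges, because $\log D\to-\infty$. So (9) gives $r\to r^{(1)}$.

At $D=0$, formula (11) reduces to $\varphi_\zeta=(\zeta-\bar r)/(3\,\mathrm{Var}(r))$ for every $\xi$, where $\bar r$ and $\mathrm{Var}(r)$ are the mean and variance of the $r_j$. Hence $\log\rho_1\to F_{1/n}(0)>0$. So $D$ eventually increases, which contradicts $D\to0$.

#### 2. Only One Question Escapes

We now know that $T<\infty$, that $x_1\to\infty$, and that $a$ and $b$ are bounded. Suppose that also $x_2\to\infty$. Use $x=x_2\ge1$ as time, and put $Z=x_1-x_2>0$. Constants in this step may depend on the trajectory.

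By (7), $\ell_x\ge\omega:=b/3-1-Ce^{-x}$ on $[x,\infty)$. Writing $\omega_+=\max(\omega,0)$, we get
$$\frac{dZ}{dx}\ge e^{\omega Z}-1\ge\omega Z+\tfrac12\omega_+^2Z^2. \tag{16}$$
By (2), $h(x)\le Ce^{\omega x}$. Since $T<\infty$, it follows that $\int^\infty e^{-\omega x}dx<\infty$.

This has two consequences. First, $\omega\ge1/x$ outside a set of finite measure. Second, the tangent-line inequality $\omega x\ge3-e^{2-\omega x}$ shows that $I(x)=\int^x\omega$ is at least $3\log x-C$. Together they give $\int^\infty e^I\omega_+^2\,dx=\infty$.

But (16) implies
$$\frac{d}{dx}\,\frac{e^I}{Z}\le-\tfrac12e^I\omega_+^2 .$$
So $e^I/Z$ eventually becomes negative, which is impossible. Hence $x_2$ is bounded, and so are $x_3,\dots,x_n$.

#### 3. Five Questions

By (12) and (14),
$$F_{1/5}(0)=\tfrac58>0,\qquad F_{1/5}(\log6)=\frac{13\log6-25}{12}<0 .$$
Choose $D_0\in(0,\log6)$ with $F_{1/5}(D_0)>0$. In sorted coordinates, consider the open set
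$$\{u>u_0,\ \ D_0<D<\log6,\ \ r_2<\delta\}.$$
For large $u_0$ we have $s\ge6$ on this set, so $r_2$ does not increase. If also $\delta$ is small, continuity of $\varphi$ gives $D'>0$ at $D=D_0$ and $D'<0$ at $D=\log6$. The set is therefore forward invariant.

A merger requires $D\to0$, and a runaway requires $D\to\infty$. So every trajectory in this set ends in success. ∎

### A.5 Proof of Theorem 3

Fix a small $\delta>0$. Constants in this proof depend on $a_0,b_0,K,\Gamma$ and $\delta$, but not on $n$.

#### 1. One Update

Put $\sigma_i=\eta_th(x_i)$. The bound on the update gives $\sigma_i\le\Gamma\sqrt K$. The log-odds change by
$$\Delta x_i=\log\mathbb E_{o\sim\pi_i^+}e^{\sigma_i\pi_i^+(o)}-\log\mathbb E_{o\sim\pi_i^-}e^{-\sigma_i\pi_i^-(o)}\in[\sigma_i/K,\ 2\sigma_i],$$
where the lower bound follows from Jensen's inequality applied to the first term. In particular, $0\le\Delta x_i\le C$.

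#### 2. The Total Step Size

Let $t_*\le\infty$ be the first step at which $\max(|a-a_0|,|b-b_0|)\le3\delta$ fails. Put $\kappa=b_0/3-1-\delta>0$, and let question 1 be the easiest at initialization.

For small $y$ we have $\Pr(q_i^0\le y)\ge cy^{b_0}$. So with probability tending to one, $q_1^0\le n^{-1/b_0+\delta}\le1/2$. Before $t_*$ we then have $h(x_1)\ge ce^{\kappa x_1}$. Since the increments of $x_1$ are bounded,
$$\Sigma:=\sum_{t<t_*}\eta_t\le C\sum_{t<t_*}e^{-\kappa x_1^t}\Delta x_1^t\le C\int_{x_1^0}^\infty e^{-\kappa x}dx\le Cn^{-\kappa(1/b_0-\delta)}. \tag{17}$$

#### 3. The Total Gain

Put $Y_i=(p_i^0)^{-a_0/3-\delta}(q_i^0)^{-b_0/3-\delta}$. For small $\delta$ this variable has finite mean. So $\frac1n\sum_iY_i\le C$ with probability tending to one.

While $t<t_*$ and $q_i^t\ge q_i^0/2$, Step 1 gives $\Delta p_i\le C\eta_tY_i$. If $q_i$ falls below $q_i^0/2$ by step $t_*$, then $q_i^0/2\le C\Sigma Y_i$, and the total gain of question $i$ is at most $q_i^0$. In either case, $p_i^t-p_i^0\le2C\Sigma Y_i$ for all finite $t\le t_*$. Therefore
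$$\frac1n\sum_i|p_i^t-p_i^0|\le C\Sigma\qquad(t\le t_*). \tag{18}$$

By (17) and (18), the changes in $\mu$ and $v$ up to step $t_*$ vanish as $n\to\infty$, uniformly over the step sizes. Their initial values converge to the moments of $\mathrm{Beta}(a_0,b_0)$, and the fit (1) is continuous there. So with probability tending to one, $t_*=\infty$ for every admissible schedule. Taking $\delta$ small in (17) and (18) proves the theorem. ∎

### A.6 Proof of Theorem 4

#### 1. Existence

In a regular minimal exponential family, the mean map is a diffeomorphism onto the interior of the convex support (Brown, 1986). For the Beta family with statistic $(\log p,\log(1-p))$, this interior is $\{(y_1,y_0):e^{y_1}+e^{y_0}<1\}$.

Apply the AM–GM inequality to $(p_1,\dots,p_n,\frac12)$ and to $(q_1,\dots,q_n,\frac12)$, and add the results. This gives
$$e^{-L_1}+e^{-L_0}\le(2/e)^{1/(n+1)}<1. \tag{19}$$
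So the equations in Appendix A.1 have a unique solution, which is smooth in the pass rates. It maximizes the strictly concave function (3). Consistency follows by applying the strong law of large numbers to $L_1$ and $L_0$.

#### 2. Bounded Weights

The standard bounds $y-\frac12<e^{\psi(y)}<y$ give $e^{-L_1}+e^{-L_0}>1-1/(a+b)$. By (19), $a+b$ is bounded in terms of $n$.

Since $\psi$ is increasing and $\psi(a)=\psi(a+1)-1/a$,
$$a\log(1/p_i)\le(n+1)\,aL_1\le(n+1)\big[1+a\big(\psi(a+b+1)-\psi(1)\big)\big].$$
The right side is bounded in terms of $n$, and the same holds for $b\log(1/q_i)$. Moreover, $(\alpha,\beta)$ ranges over a bounded subset of $[1,\infty)^2$. Hence $f_N(p_i)=p_i^{a/3}q_i^{b/3}/\mathrm B(\alpha,\beta)$ lies between two positive constants that depend only on $n$.

#### 3. Convergence

By Step 2, both $g$ and $G$ are bounded. So the flow exists for all time, and clipping changes its speed by at most a constant factor. In either case, $\dot x_i\asymp p_iq_i$. Hence $\dot p_i\asymp p_i^2q_i^2$, which gives $q_i=\Theta(1/t)$. ∎
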